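# KERNEL SMOOTHNESS THRESHOLDS FOR LOCALIZED TESTING OF COORDINATE CONTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how smooth a kernel must be when it is applied to estimated probability integral transforms, as in the LTCC test of coordinate contributions. The theory of that test requires a twice differentiable feature map, which for a translation-invariant kernel means a finite fourth spectral moment. We work over all response distributions with continuous marginals and Hölder dependence on the covariate. For every continuous, characteristic, translation-invariant kernel, we determine the minimax separation rate up to constants. For isotropic kernels with a nonincreasing spectral density, we obtain two exact thresholds. The rate of smooth kernels is attainable if and only if the *first* spectral moment is finite. The von Mises remainder is quadratic if and only if the *third* is finite. Between the thresholds we find the exact order of the remainder, and show that the size of LTCC can tend to one under its stated first-stage condition. Hölder regularity of the feature map does not determine the rate: without covariates, three Laplace-type kernels with the same Hölder exponent have rates $n^{-1/2}$, $(\log n/n)^{1/2}$ and $n^{-1/4}$.

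## 1 INTRODUCTION

Kernel two-sample tests need no smoothness from their kernel, because the mean embedding of any bounded kernel can be estimated at rate $n^{-1/2}$ (Gretton et al., 2012). To compare dependence structures, however, one first standardizes each coordinate by its probability integral transform (PIT). The kernel is then evaluated at estimated arguments, and its regularity starts to matter.

The LTCC procedure (Anonymous, 2027) is of this kind. It tests whether one response coordinate contributes to the difference between two conditional distributions at a given covariate value, using a kernel embedding of the PIT-scale association between that coordinate and the others. Its guarantees allow any response distribution with continuous marginals, but its Assumption 3.1(ii) requires a twice differentiable feature map. This admits the Gaussian kernel and excludes the Laplace and Matérn-3/2 kernels. We determine how much of this assumption can be removed.

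Two effects compete. An error of size $\varepsilon$ in a marginal distribution can translate part of the copula by $\varepsilon$, and a rough kernel amplifies the translation. On the other hand, a copula has uniform marginals, so it can concentrate on a curve but not at a point. For the usual isotropic kernels, this constraint is worth exactly half a derivative.

We prove three results.

1. **Minimax separation rates.** For every continuous, characteristic, translation-invariant kernel, the rate is $\varepsilon_n+\omega(\varepsilon_n)$. Here $\varepsilon_n$ is the pointwise regression rate and $\omega$ measures sensitivity to translations. We evaluate this rate for products of isotropic kernels with nonincreasing spectral densities.
2. **The exact von Mises remainder.** For a single isotropic kernel of this type, an influence function exists at every distribution if and only if the first spectral moment is finite. In that case we find the worst-case order of the remainder. It is quadratic if and only if the third moment is finite.
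3. **The range of validity of LTCC.** For these isotropic kernels with a finite first moment, the bootstrap test is asymptotically valid when the worst-case remainder is negligible relative to the sampling error. When the remainder dominates, the size can tend to one at a fixed null distribution.

### 1.1 Related Work

**Kernel embeddings.** Tolstikhin et al. (2017) show that the minimax rate for estimating the embedding of a directly observed distribution is $n^{-1/2}$, whatever the smoothness of the translation-invariant kernel. Cribeiro-Ramallo et al. (2026) prove lower bounds for estimating kernel discrepancies. Our results show that the independence from kernel smoothness ends once the marginals must be estimated.

**Copulas with estimated marginals.** Póczos et al. (2012) introduced copula-based kernel dependence measures and controlled the rank error through a Lipschitz condition on the kernel. Segers (2012) and Radulović et al. (2017) give sufficient conditions, on the copula or the test functions, for root-$n$ limits. Veraverbeke et al. (2011) treat conditional copulas. The closest work is Anonymous (2027), whose hypothesis, influence-function formula and interpolation path we use. Our conditions on the kernel are necessary as well as sufficient. The checkerboard smoothing in our upper bound is a known device; see Junker et al. (2021).

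**Moduli and traces.** Describing minimax rates by a modulus of continuity follows Donoho & Liu (1991). Testing a function against measures with bounded marginals is the idea behind the virtual continuity of Vershik et al. (2014), who connect it to trace theorems. Our half derivative is the one in the Sobolev trace theorem for curves, and the averaged Fourier estimates we use are of a standard type (Mattila, 2015).

## 2 SEPARATION RATE AND SHIFT MODULUS

Let $p\ge2$. Take the first response coordinate as the target and the origin as the covariate value. Write $\mathcal U$ and $\Pi$ for the uniform distributions on $[0,1]$ and $[0,1]^p$. For a signed measure $D$, let $D_r$ be its $r$th marginal, $D_{-r}$ its marginal on the other coordinates, and $\mu_k(D)=\int k(\cdot,z)\,dD(z)$.

**Assumption 2.1.** *The kernels $k_F$ on $\mathbb R$ and $k_C$ on $\mathbb R^p$ are bounded, Borel and characteristic, with separable reproducing kernel Hilbert spaces.*

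This is the kernel assumption of LTCC without its smoothness clause. It is in force throughout.

For a distribution $F$ on $\mathbb R^p$ with continuous marginals, let $U_F(y)=(F_1(y_1),\dots,F_p(y_p))$. The image of $F$ under $U_F$ is the copula $G$, and $C=G-\mathcal U\otimes G_{-1}$ is the cross-association measure. Set

$$\theta(F)=\mu_{k_C}(C),\qquad \Gamma(F)=\big(\mu_{k_F}(F_1),\theta(F)\big),\qquad \gamma=\Gamma(F^{(2)})-\Gamma(F^{(1)}),$$

where $F^{(\ell)}$ is the conditional distribution of $Y$ given $X=0$ in population $\ell$. The no-contribution hypothesis is $H_0:\gamma=0$, and the LTCC criterion is $\|\gamma\|^2$.

Fix $\nu>0$ and $L\ge2$. Let $\mathcal C^\nu(L)$ be the Hölder ball of smoothness $\nu$ and radius $L$ on $[-1,1]^d$. The model $\mathcal P$ consists of the laws of $(X,Y)$ such that:

- $X$ has a density $f\in\mathcal C^\nu(L)$ relative to the uniform law on $[-1,1]^d$, with $f(0)\ge1/L$;
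- $x\mapsto\int g\,dF(\cdot\mid x)$ belongs to $\mathcal C^\nu(L)$ for every Borel $g$ with $|g|\le1$;
- $F(\cdot\mid0)$ has continuous marginals.

We observe $n$ independent draws from each of two laws in $\mathcal P$. Fix $\alpha\in(0,1/2)$. The **separation rate** $\rho_n$ is the infimum of those $\rho$ for which some test has level $\alpha$ over all null pairs and power at least $1-\alpha$ whenever $\|\gamma\|\ge\rho$. The benchmark is

$$\varepsilon_n=n^{-\nu/(2\nu+d)},$$

which LTCC approaches as its undersmoothing is reduced. We allow $d=0$, meaning that there is no covariate and $\varepsilon_n=n^{-1/2}$. Constants in $\lesssim$ and $\asymp$ may depend on $p,d,\nu,L,\alpha$ and the kernels.

Define the centered feature maps

$$\Phi(u)=k_C(\cdot,u)-\int_0^1k_C(\cdot,(v,u_{-1}))\,dv,\qquad \Psi(u)=\Phi(u)-\int_{[0,1]^{p-1}}\Phi(u_1,z)\,dz .$$

By Fubini's theorem,

$$\theta(F)=\int\Phi\,dG=\int\Psi\,dG,\qquad \int\Psi(u)\,du_{-r}=0\quad\text{for all } r \text{ and } u_r. \tag{1}$$

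Call a nonnegative measure on $[0,1]^p$ *sub-uniform* if each of its one-dimensional marginals is at most $\mathcal U$. For $a\in[0,1/4]$, define the **shift modulus**

$$\omega_a(\varepsilon)=\sup\Big\|\int\{\Psi(u+te_r)-\Psi(u)\}\,dS(u)\Big\|. \tag{2}$$

The supremum runs over $r\in[p]$, $0<t\le\varepsilon$, and sub-uniform $S$ carried by $\{a\le u_r\le1-a-t\}$. Write $\omega=\omega_0$. Dividing a shift into equal steps gives

$$\omega_a(A\varepsilon)\le\lceil A\rceil\,\omega_a(\varepsilon),\qquad A>0. \tag{3}$$

## 3 MINIMAX SEPARATION RATES

### 3.1 General Kernels

**Theorem 3.1.** *For every $a\in(0,1/4]$ and all large $n$,*

$$\varepsilon_n+\omega_a(\varepsilon_n)\ \lesssim\ \rho_n\ \lesssim\ \varepsilon_n+\omega(\varepsilon_n),$$

*where the lower constant may depend on $a$. Moreover, $\rho_n\to0$ if and only if $\omega(0+)=0$. If $k_C$ is continuous and translation invariant, then*

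$$\rho_n\asymp\varepsilon_n+\omega(\varepsilon_n),$$

*and this remains true when the response distributions are required to have Lebesgue densities.*

The upper bound uses half of each sample to estimate the PITs. It transforms the other half, spreads each point over a grid cell of side about $\varepsilon_n$, and takes a local average. The resulting measure does not depend on the kernel.

The lower bound compares two known distributions at total variation distance $O(\varepsilon_n)$. It therefore persists even if a first-stage estimate of that accuracy is supplied for free.

### 3.2 Spectral Formulas

**Assumption 3.1.** *For a partition of $[p]$ into blocks $B$,*

$$k_C(u,v)=\prod_B\int_{\mathbb R^{|B|}}e^{i\xi\cdot(u_B-v_B)}\lambda_B(\xi)\,d\xi,$$

*where each $\lambda_B$ is a probability density and a nonincreasing function of $|\xi|$.*

Each factor may be any Gaussian scale mixture, such as a Matérn, Laplace or inverse multiquadric kernel. Define

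$$J_B(\varepsilon)=\begin{cases}\displaystyle\sup_{\xi\ne0}\ \min(1,\varepsilon|\xi|)^2\lambda_B(\xi),&|B|=1,\\[8pt] \displaystyle\int_{|\xi|\ge1}\frac{\min(1,\varepsilon|\xi|)^2}{|\xi|}\,\lambda_B(\xi)\,d\xi,&|B|\ge2.\end{cases}$$

**Theorem 3.2.** *Under Assumption 3.1,*

$$\rho_n^2\asymp\varepsilon_n^2+\sum_BJ_B(\varepsilon_n).$$

*In particular, $\rho_n\asymp\varepsilon_n$ if and only if $\sup_{\xi\ne0}\xi^2\lambda_B(\xi)<\infty$ for every block of size one and $\int|\xi|\lambda_B(\xi)\,d\xi<\infty$ for every larger block.*

Every block enters the formula, so one rough factor on a non-target coordinate is enough to slow the test.

## 4 LIMITS OF THE ONE-STEP TEST

In this section Assumption 3.1 holds with the single block $[p]$ and density $\lambda$. Write $M_s=\int|\xi|^s\lambda(\xi)\,d\xi$. The smoothness assumption of LTCC is then equivalent to $M_4<\infty$.

### 4.1 The Von Mises Remainder

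Identify the Hilbert space of $k_C$ with the functions $g\in L^2(\lambda)$ satisfying $g(-\xi)=\overline{g(\xi)}$, so that $k_C(\cdot,u)$ becomes $\xi\mapsto e^{i\xi\cdot u}$. At each fixed frequency, $\Phi$ is a smooth function of $u$. We may therefore read the influence function of LTCC frequency by frequency:

$$\phi(y;F)=\Phi(U_F(y))-\theta(F)+\sum_{r=1}^p\int\partial_r\Phi(U_F(z))\{\mathbf 1(y_r\le z_r)-F_r(z_r)\}\,dF(z). \tag{4}$$

With $\langle\xi\rangle=1+|\xi|$, define

$$\mathcal R(F,\bar F)=\theta(F)-\theta(\bar F)-\int\phi(y;\bar F)\,dF(y),\qquad \Omega(\varepsilon)^2=\varepsilon^2\int\langle\xi\rangle\min(1,\varepsilon\langle\xi\rangle)^2\lambda(\xi)\,d\xi .$$

**Theorem 4.1.** *Suppose Assumption 3.1 holds with one block.*

(i) *If $M_1=\infty$, there is a path $F^t$ with continuous marginals and $|dF^t/dF^0-1|\le4t$ such that $\|\theta(F^t)-\theta(F^0)\|/t\to\infty$ as $t\downarrow0$. Hence $\theta$ has no influence function at $F^0$.*

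(ii) *If $M_1<\infty$, then $\phi(\cdot;F)$ is centered under $F$ and $\sup_{y,F}\|\phi(y;F)\|<\infty$. For $0<\varepsilon\le1/4$,*

$$\sup_{\|F-\bar F\|_{\rm TV}\le\varepsilon}\|\mathcal R(F,\bar F)\|\asymp\Omega(\varepsilon),$$

*where $F$ and $\bar F$ range over distributions with continuous marginals. This order is always $o(\varepsilon)$, and it is $O(\varepsilon^2)$ if and only if $M_3<\infty$.*

### 4.2 Bootstrap Validity

We recall the LTCC test. Let $\varphi(y;F)=(k_F(\cdot,y_1)-\mu_{k_F}(F_1),\phi(y;F))$. On each fold of each sample, compute

$$\Gamma(\widehat F)+\mathbb P^h\varphi(\cdot;\widehat F),$$

where $\widehat F$ is fitted on the other folds and $\mathbb P^h$ is the Nadaraya–Watson average over the fold at $x=0$. The estimator $\widehat\gamma$ is the difference between the two populations' averages, weighted by fold size.

Put $a_n^2=\sum_\ell(n_\ell h_\ell^d)^{-1}$. The test rejects when $\|\widehat\gamma\|/a_n$ exceeds the conditional $1-\alpha$ quantile of $\|\mathbb G_n^*\|$. Here $\mathbb G_n^*$ is the sum of the locally weighted fitted influence functions with centered Gaussian multipliers, normalized as in equation (13) of Anonymous (2027).

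**Assumption 4.1.** *Assumptions 4.1–4.4 and 4.5(i)–(ii) of Anonymous (2027) hold.*

These require comparable sample sizes and bandwidths, a fixed number of folds, a localization kernel of order $\nu$, and $\nu$-smooth covariate densities and conditional distributions. They also require undersmoothing, $h_\ell^\nu=o(a_n)$, and first-stage estimates with continuous marginals and total variation error $O_p(r_n)$, where $r_n\downarrow0$.

Let $\mathbb G$ be the centered Gaussian element defined by equation (9) of that paper. Its covariance is a positive linear combination of the two covariances of $\varphi(Y;F^{(\ell)})$, with coefficients that do not depend on $k_C$. We use the following consequence of its Theorems 4.1(ii) and 4.2(i).

> **(LTCC)** Under Assumption 4.1 and $H_0$, suppose $M_4<\infty$, $r_n^2=o(a_n)$ and $\mathbb G\not\equiv0$. Then $\|\widehat\gamma\|/a_n\rightsquigarrow\|\mathbb G\|$, and the conditional law of $\|\mathbb G_n^*\|$ converges in probability to the same limit.

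**Theorem 4.2.** *Suppose Assumption 3.1 holds with one block and $M_1<\infty$.*

(i) *Under Assumption 4.1, if $\Omega(r_n)=o(a_n)$, then both limits in (LTCC) hold under $H_0$. The test has asymptotic level $\alpha$ and is consistent against fixed alternatives.*

(ii) *Let the sample sizes, folds, localization kernel, bandwidths and $r_n$ be as in Assumption 4.1, with $\Omega(r_n)/a_n\to\infty$. Then there are a fixed null pair and first-stage estimates satisfying Assumption 4.1 for which the rejection probability tends to one.*

*Consequently, the condition $r_n^2=o(a_n)$ guarantees asymptotic level $\alpha$ if and only if $M_3<\infty$.*

## 5 EXAMPLES

### 5.1 Matérn Kernels

The Matérn kernel of smoothness $\eta$ on $\mathbb R^q$ has $\lambda(\xi)\asymp\langle\xi\rangle^{-q-2\eta}$. Integration in polar coordinates gives Table 1. The assumption of LTCC covers only $\eta>2$.

**Table 1: Exact orders for Matérn kernels.**

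| Smoothness | $\rho_n$, isotropic | $\rho_n$, coordinatewise product | Remainder $\Omega(r)$, isotropic |
|---|---|---|---|
| $0<\eta<1/2$ | $\varepsilon_n^{\eta+1/2}$ | $\varepsilon_n^{\eta+1/2}$ | no expansion |
| $\eta=1/2$ | $\varepsilon_n\sqrt{\log n}$ | $\varepsilon_n$ | no expansion |
| $1/2<\eta<3/2$ | $\varepsilon_n$ | $\varepsilon_n$ | $r^{\eta+1/2}$ |
| $\eta=3/2$ | $\varepsilon_n$ | $\varepsilon_n$ | $r^2\sqrt{\log(1/r)}$ |
| $\eta>3/2$ | $\varepsilon_n$ | $\varepsilon_n$ | $r^2$ |

### 5.2 Three Laplace-Type Kernels

With $z=u-v$, consider the characteristic kernels

$$e^{-\|z\|_1},\qquad e^{-\|z\|_2},\qquad e^{-\|z\|_2^2}+e^{-|z_1-z_2|}.$$

All three feature maps have Hölder exponent exactly $1/2$. Their separation rates are, respectively,

$$\varepsilon_n,\qquad\varepsilon_n\sqrt{\log n},\qquad\varepsilon_n^{1/2}.$$

The first two appear in Table 1. The third is verified in Appendix C.3.

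## 6 CONCLUSION

For isotropic kernels with a nonincreasing spectral density, the fourth spectral moment required by LTCC can be lowered to the third, and no further, without strengthening its first-stage condition. A different test retains the rate $\varepsilon_n$ down to the first moment. Below that threshold no test does.

These are worst-case statements over distributions with continuous marginals. The hard distributions for isotropic kernels put mass on or near a segment, and we do not claim the same thresholds under a uniform bound on the copula density. For kernels that are not translation invariant, the two bounds in Theorem 3.1 may differ because of roughness near the boundary of the cube.

## A THE SLIDING SEGMENT

This example gives the negative results of Section 4. Write $\widehat D(\xi)=\int e^{i\xi\cdot u}\,dD(u)$ for the Fourier transform of a measure $D$.

Let $V,V'$ be independent and uniform on $[0,1]$. For $0\le t\le1/8$, let $F^t$ be the law of $(Y_1,V,\dots,V)$, where an independent draw selects

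$$Y_1=\begin{cases}V'/4&\text{with probability }1/4+t,\\ 1/4+V/2&\text{with probability }1/2,\\ 3/4+V'/4&\text{with probability }1/4-t.\end{cases}$$

The path is affine in $t$ and has continuous marginals. It satisfies $|dF^t/dF^0-1|\le4t$ and $\|F^t-F^0\|_{\rm TV}=2t$.

**Proposition A.1.** *The cross-association measure $C^t$ of $F^t$ is the translate of $C^0$ by $te_1$. With $b=(1/2,1,\dots,1)$, we have $|\widehat{C^0}(\xi)|\ge1/4$ whenever $|b\cdot\xi|\le1$ and $|\xi_1|\ge16$.*

*Proof.* On the two outer components, the PIT of $Y_1$ is uniform on $[0,1/4+t]$ or $[3/4+t,1]$, independently of $V$. These parts cancel in $G-\mathcal U\otimes G_{-1}$. On the middle component the PIT is $Y_1+t$. Thus

$$C^t=\tfrac12\mathcal L\big(\tfrac14+t+\tfrac V2,V,\dots,V\big)-\tfrac12\mathcal L\big(\tfrac14+t+\tfrac{V'}2,V,\dots,V\big).$$

This is the stated translate, and

$$2|\widehat{C^0}(\xi)|\ge|\widehat{\mathcal U}(b\cdot\xi)|-|\widehat{\mathcal U}(\xi_1/2)|.$$

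Since $|\widehat{\mathcal U}(z)|=|2\sin(z/2)/z|$, the right side is at least $3/4-1/4$ on the stated set. □

## B FOURIER ESTIMATES

Let $\lambda$ be a radially nonincreasing probability density on $\mathbb R^q$. Set $\mathcal A_0=\{|\xi|\le2\}$ and $w_0=1$. For $j\ge1$, set

$$\mathcal A_j=\{2^j<|\xi|\le2^{j+1}\},\qquad w_j=\int_{2^{j-1}<|\xi|\le2^j}\lambda(\xi)\,d\xi .$$

Write $\|g\|_j^2=\int_{\mathcal A_j}|g|^2\lambda$.

**Lemma B.1.** *Let $D$ be a complex measure on $[0,1]^q$ such that the first marginal of $|D|$ is at most $A\,\mathcal U$. Then $\int|\widehat D(\xi)|^2d\xi_1\le2\pi A^2$ for every $\xi_{-1}$, and*

$$\|\widehat D\|_j\lesssim A\,2^{-j/2}w_j^{1/2},\qquad\|1\|_j\lesssim w_j^{1/2}.$$

*Proof.* The first marginal of $e^{i\xi_{-1}\cdot u_{-1}}D$ has a density on $[0,1]$ bounded in modulus by $A$. Plancherel's theorem gives the first claim.

For $j\ge1$, monotonicity gives $\lambda\lesssim2^{-jq}w_j$ on $\mathcal A_j$. This shell has volume $O(2^{jq})$, and its projection on the coordinates $\xi_{-1}$ has volume $O(2^{j(q-1)})$. Both bounds follow. For $j=0$, use $|\widehat D|\le A$. □

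**Lemma B.2.** *Let $q\ge2$ and let $b\in\mathbb R^q$ not be a multiple of $e_r$. There is $c>0$ such that, for all $R\ge1$, the set $\{|b\cdot\xi|\le1,\ |\xi_r|\ge cR\}$ covers a fraction at least $c/R$ of the sphere $\{|\xi|=R\}$.*

*Proof.* The hyperplane $b^\perp$ contains a unit vector with nonzero $r$th entry. On a fixed small cap of the unit sphere around this vector, that entry is bounded away from zero. The slab $\{|b\cdot\xi|\le1/R\}$ passes through the center of the cap and meets it in area of order $1/R$. Now rescale by $R$. □

Finally, let $\sigma_t$ denote translation by $te_r$. Terms of $\Psi$ that do not depend on $u_r$ cancel in (2). Hence, for a signed measure $S$,

$$\int\{\Psi(u+te_r)-\Psi(u)\}\,dS=\mu_{k_C}(\sigma_tS^\circ-S^\circ),\qquad S^\circ=\begin{cases}S-S_1\otimes\Pi_{-1},&r=1,\\ S-\mathcal U\otimes S_{-1},&r\ne1.\end{cases} \tag{5}$$

## C PROOFS AND TECHNICAL DETAILS

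### C.1 Three Preliminary Lemmas

Let $h=n^{-1/(2\nu+d)}$. Let $K$ be bounded and supported on $[-1,1]^d$, with integral one and vanishing moments of all positive orders below $\nu$. On a half-sample $I$, define

$$A_n[g]=\frac1{|I|}\sum_{i\in I}(2/h)^dK(X_i/h)\,g(Y_i),\qquad \mathbb A_n[g]=\frac{A_n[g]}{\max(A_n[1],1/L)}.$$

When $d=0$, both are the sample mean. Write $F=F(\cdot\mid0)$.

**Lemma C.1.** *Uniformly over $\mathcal P$ and Borel functions $g$ with values in the unit ball of a separable Hilbert space,*

$$\mathbb E\Big\|\mathbb A_n[g]-\int g\,dF\Big\|^2\lesssim\varepsilon_n^2,\qquad \mathbb E\sup_s\big|\mathbb A_n[\mathbf 1(y_r\le s)]-F_r(s)\big|^2\lesssim\varepsilon_n^2 .$$

*Proof.* For scalar $g$, the function $f(x)\int g\,dF(\cdot\mid x)$ lies in a fixed Hölder ball. Taylor's formula gives

$$\Big|\mathbb EA_n[g]-f(0)\int g\,dF\Big|\lesssim h^\nu=\varepsilon_n.$$

Taking inner products with unit vectors extends this to Hilbert-valued $g$. The variance of $A_n[g]$ is $O(1/(nh^d))=O(\varepsilon_n^2)$.

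For the supremum over $s$, symmetrize, sort the observations by their $r$th coordinate, and apply Doob's $L^2$ inequality. This gives the same bound up to a constant.

Finally, the denominator of $\mathbb A_n$ is at least $1/L$ and lies within $|A_n[1]-f(0)|$ of $f(0)$. □

The next lemma shows that constant shifts control arbitrary small displacements.

**Lemma C.2.** *Let $V,W$ be random points of $[0,1]^p$ with $\|V-W\|_\infty\le\delta$. If every coordinate of each has density at most $A$, then $\|\mathbb E\Psi(V)-\mathbb E\Psi(W)\|\le32pA\,\omega(\delta)$.*

*Proof.* We may assume $\delta\le1$. Let $g=\langle e,\Psi\rangle$ for a unit vector $e$. For sub-uniform $S$ and $t\ne0$,

$$\int_{\{u+te_r\in[0,1]^p\}}|g(u+te_r)-g(u)|\,dS(u)\le2\omega(|t|). \tag{6}$$

For $t>0$, this follows by splitting $S$ according to the sign of the difference. For $t<0$, translate the restricted measure first.

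Pass from $V$ to $W$ one coordinate at a time. The law of each intermediate vector is $A$ times a sub-uniform measure. Let $V',V''$ be consecutive vectors, differing only in coordinate $r$. The interval $[V_r'-\delta,V_r'+\delta]\cap[0,1]$ has length at least $\delta$.

Compare both $g(V')$ and $g(V'')$ with the average of $g$ as coordinate $r$ ranges over this interval. Each comparison involves shifts of size at most $2\delta$. By (6) and (3),

$$\mathbb E|g(V')-g(V'')|\le\frac2\delta\int_{-2\delta}^{2\delta}2A\,\omega(|t|)\,dt\le32A\,\omega(\delta).$$

Sum over the coordinates and take the supremum over $e$. □

**Lemma C.3.** *There is $c_0\in(0,1)$ such that, if $F^0,F^1$ have continuous marginals and $|dF^1/dF^0-1|\le c_0\varepsilon_n$, then $\rho_n\ge\|\Gamma(F^1)-\Gamma(F^0)\|$.*

*Proof.* Let $X$ be uniform. Let $\psi$ be smooth and supported in $[-1,1]^d$, with $0\le\psi\le1=\psi(0)$. Give population 1 the conditional law $F^0$. Give population 2 either $F^0$ or

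$$F^0+\psi(x/h)(F^1-F^0).$$

When $d=0$, take $\psi\equiv1$. For small $c_0$, all these laws belong to $\mathcal P$, because $\varepsilon_n=h^\nu$ and $L\ge2$.

The first pair is null, and the second has contrast $\Gamma(F^1)-\Gamma(F^0)$. The $\chi^2$ divergence per observation is at most $c_0^2\varepsilon_n^2h^d=c_0^2/n$. The rejection probabilities of any test therefore differ by at most $(e^{c_0^2}-1)^{1/2}$, which is below $1-2\alpha$ for small $c_0$. □

### C.2 Proof of Theorem 3.1

*Step 1: upper bound.* Fix a population. From the first half-sample, compute the marginal estimates in Lemma C.1 and clip them to $[0,1]$. Let $\widetilde U$ be the resulting estimate of $U_F$, and let $\Delta=\sup_y\|\widetilde U(y)-U_F(y)\|_\infty$. Then $\mathbb E\Delta^2\lesssim\varepsilon_n^2$.

Divide the cube into $m^p$ equal cells, with $m=\lceil1/\varepsilon_n\rceil$. Let $\Psi_m$ replace $\Psi$ by its average on each cell. On the second half-sample, set $\widetilde\theta=\mathbb A_n[\Psi_m\circ\widetilde U]$.

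Condition on the first half-sample. Draw $Y\sim F$, put $V=U_F(Y)$, and draw $W$ uniformly from the cell containing $\widetilde U(Y)$. Then $\|V-W\|_\infty\le\Delta+1/m$. Since $V_r$ is uniform, $W_r$ has density at most $1+2m\Delta$. Lemma C.2 and (3) give

$$\Big\|\int\Psi_m\circ\widetilde U\,dF-\theta(F)\Big\|\le32p(1+2m\Delta)(2+m\Delta)\,\omega(1/m).$$

The right side has expectation $O(\omega(\varepsilon_n))$. Lemma C.1 bounds the remaining error of $\widetilde\theta$ by $O(\varepsilon_n)$. It does the same for the marginal estimate $\mathbb A_n[k_F(\cdot,y_1)]$.

We obtain an estimator $\widetilde\gamma$ with $\mathbb E\|\widetilde\gamma-\gamma\|\le\delta_n$ uniformly, where $\delta_n\asymp\varepsilon_n+\omega(\varepsilon_n)$. Reject when $\|\widetilde\gamma\|>\delta_n/\alpha$. Markov's inequality gives $\rho_n\le3\delta_n/\alpha$.

*Step 2: hiding a translation.* Take $r,t,S$ as in (2), with $t\le c_1\varepsilon_n$ and $c_1=ac_0/2$. Let $|S|$ be the mass of $S$, and define

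$$G=\Pi+\frac1{2p}\Big\{S-\sum_{i=1}^pS_i\otimes\Pi_{-i}+(p-1)|S|\,\Pi\Big\}.$$

The measure in braces has zero marginals and is at least $-p\Pi$. Thus $G$ is a copula and $G\ge\Pi/2$. Put

$$s_a(v)=\frac{\mathbf 1(v<a)-\mathbf 1(v>1-a)}a,\qquad F'=G+t\,s_a(u_r)\,\Pi .$$

Then $|dF'/dG-1|\le2t/a\le c_0\varepsilon_n$.

All marginals of $F'$ are uniform except the $r$th. Its distribution function $\tau$ has derivative $1+ts_a$ and equals $v+t$ on $[a,1-a]$. If $T$ applies $\tau$ to coordinate $r$, then $\theta(F')=\int\Psi\circ T\,dF'$.

By (1), both $\Psi$ and $\Psi\circ T$ integrate to zero against any density that depends only on $u_r$. Therefore

$$2p\{\theta(F')-\theta(G)\}=\int\{\Psi(u+te_r)-\Psi(u)\}\,dS-\sum_{i\ne r}\int(\Psi\circ T-\Psi)\,d(S_i\otimes\Pi_{-i}).$$

In each term of the sum, coordinate $r$ is uniform and independent of the others. Its image under $\tau$ is within $\int|\tau'-1|=2t$ of $\mathcal U$ in total variation. Each term thus has norm at most $2t\|\Psi\|_\infty$. Apply Lemma C.3 and take the supremum over $r,t,S$:

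$$\rho_n\ge\frac{\omega_a(c_1\varepsilon_n)}{2p}-c_1\|\Psi\|_\infty\varepsilon_n. \tag{7}$$

Now take $S=0$, $r=1$ and $t=c_1\varepsilon_n$. The marginal component gives $\rho_n\ge t\|\mu_{k_F}(s_a\mathcal U)\|$. This is a positive multiple of $\varepsilon_n$, since $k_F$ is characteristic. Together with (7) and (3), it proves the lower bound.

*Step 3: the boundary.* Restricting a measure admissible for $\omega$ to $\{a\le u_r\le1-a-t\}$ removes mass at most $2a$. Hence $\omega\le\omega_a+4a\|\Psi\|_\infty$. If $\rho_n\to0$, then $\omega_a(0+)=0$ for every $a>0$, so $\omega(0+)=0$. Step 1 gives the converse.

Suppose $k_C$ is translation invariant. By (5), the norm in (2) is unchanged when $S$ is translated along $e_r$. Cut $S$ into four slabs of width $1/4$ and move each to $\{1/4\le u_r\le1/2\}$. This gives $\omega(\varepsilon)\le4\omega_{1/4}(\varepsilon)$ for $\varepsilon\le1/4$, so the bounds match.

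For the claim about densities, take $a=1/4$ and spread $S$ uniformly over the cells of finer and finer dyadic grids. These measures are sub-uniform and absolutely continuous, and they converge weakly to $S$. They are carried by $\{a\le u_r\le1-a\}$, which is all that Step 2 uses. Since $\Psi$ is continuous, (7) holds in the smaller model. □

### C.3 Proof of Theorem 3.2 and the Third Laplace-Type Example

By Theorem 3.1, it suffices to show that, for $\varepsilon\le1/4$,

$$\varepsilon^2+\omega(\varepsilon)^2\asymp\varepsilon^2+\sum_BJ_B(\varepsilon).$$

The criterion for $\rho_n\asymp\varepsilon_n$ then follows by letting $\varepsilon\downarrow0$ in the monotone quantities $J_B(\varepsilon)/\varepsilon^2$. For any signed measure $D$,

$$\|\mu_{k_C}(\sigma_tD-D)\|^2=\int|e^{it\xi_r}-1|^2|\widehat D(\xi)|^2\prod_B\lambda_B(\xi_B)\,d\xi. \tag{8}$$

*Step 1: upper bound.* Take $D=S^\circ$ from (5), and let $B$ contain $r$. Fix the frequencies outside $B$. As a function of $\xi_B$, $\widehat D$ is the Fourier transform of a complex measure that satisfies Lemma B.1 with $A=2$.

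If $|B|=1$, the first claim of that lemma bounds the integral over $\xi_B$ by a multiple of $J_B(\varepsilon)$. If $|B|\ge2$, the shell estimate bounds it by a multiple of

$$\sum_{j\ge0}\min(1,\varepsilon2^j)^2\,2^{-j}w_j\lesssim\varepsilon^2+J_B(\varepsilon).$$

The other spectral densities integrate to one.

*Step 2: test measures.* For the lower bounds we use signed measures $D$ that are products over the blocks, with $|D|$ sub-uniform and carried by $\{u_r\le1/2\}$. Splitting $D$ into positive and negative parts bounds the norm in (5) by $2\omega(\varepsilon)$ for $t\le\varepsilon$.

The integral (8) factors over the blocks. Each block other than $B$ will contribute a fixed positive constant, because a nonzero compactly supported measure has a nonzero analytic Fourier transform. We average over $t$ using

$$\frac1\varepsilon\int_0^\varepsilon|e^{it\xi_r}-1|^2dt=2\Big(1-\frac{\sin\varepsilon\xi_r}{\varepsilon\xi_r}\Big)\asymp\min(1,\varepsilon|\xi_r|)^2. \tag{9}$$

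Let $\chi=\mathbf 1_{[0,1/2]}$. Then $|\widehat\chi(z)|\ge0.49$ for $|z|\le1$, and $|\widehat\chi(z)|\le2/|z|$.

*Step 3: blocks of size at least two.* Let $S$ be the image of $\chi(v)\,dv$ under $v\mapsto(v,\dots,v)\in[0,1]^B$, times the uniform law on the other coordinates.

If $1\in B$, take $r=1$ and $D=S$. Shifting $D-D^\circ=\chi(u_1)\Pi$ changes it by $2t$ in total variation. If $1\notin B$, take any $r\in B$ and $D=\operatorname{sgn}(1-2u_1)S$, so that $D^\circ=D$.

In both cases, (8) and (9) give

$$\varepsilon^2+\omega(\varepsilon)^2\gtrsim\int_{|\mathbf 1\cdot\xi|\le1}\min(1,\varepsilon|\xi_r|)^2\lambda_B(\xi)\,d\xi\gtrsim J_B(\varepsilon).$$

The last inequality is Lemma B.2 in polar coordinates.

*Step 4: a block $B=\{r\}$.* Let $l=1$ if $r\ne1$, and $l=2$ if $r=1$. For $R\ge5$, take

$$D=\chi(u_r)\cos(Ru_r)\operatorname{sgn}(1-2u_l)\,\Pi .$$

Then $D^\circ=D$. Its $r$th factor has Fourier transform $\{\widehat\chi(\xi-R)+\widehat\chi(\xi+R)\}/2$, whose modulus is at least $1/8$ on $[R-1,R]$. By (9) and monotonicity,

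$$\omega(\varepsilon)^2\gtrsim\min(1,\varepsilon R)^2\lambda_B(R)$$

uniformly in $R\ge5$. For $0<R<5$, the right side is $O(\varepsilon^2)$, since $\lambda_B(R)\le1/(2R)$. This completes the proof. □

*The third kernel of Section 5.2.* Hölder continuity of its feature map gives $\omega(\varepsilon)\lesssim\varepsilon^{1/2}$. For the reverse bound, take the measure $S$ of Step 3 with $B=[p]$ and $r=1$. It has mass $1/2$ and is carried by $\{u_1=u_2\}$. The summand $e^{-|z_1-z_2|}$ alone gives

$$\|\mu_{k_C}(\sigma_tS-S)\|^2\ge(1-e^{-t})/2.$$

Replacing $S$ by $S^\circ$ changes the norm by $O(t)$. Thus $\omega(\varepsilon)\asymp\varepsilon^{1/2}$ for small $\varepsilon$, and Theorem 3.1 applies.

### C.4 Proof of Theorem 4.1

*Step 1: two shell bounds.* For a multi-index $\beta$ with $|\beta|\le2$ and a signed measure $D$ on the cube,

$$\int\partial^\beta\Phi\,dD=(i\xi)^\beta\big\{\widehat D-\mathbf 1(\beta_1=0)\,\widehat{\mathcal U\otimes D_{-1}}\big\}.$$

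If $|D|$ is at most $A$ times a copula, Lemma B.1 gives

$$\Big\|\int\partial^\beta\Phi\,dD\Big\|_j\lesssim A\,2^{j(|\beta|-1/2)}w_j^{1/2}. \tag{10}$$

For arbitrary $D$, it gives

$$\Big\|\int\partial^\beta\Phi\,dD\Big\|_j\lesssim\|D\|_{\rm TV}\,2^{j|\beta|}w_j^{1/2}. \tag{11}$$

*Step 2: the influence function.* Assume $M_1<\infty$, so that $\sum_j2^jw_j<\infty$. Apply (11) to the first two terms of (4) and (10) to the sum. This yields

$$\sup_{y,F}\|\phi(y;F)\|_j\lesssim2^{j/2}w_j^{1/2}. \tag{12}$$

Hence $\phi$ is uniformly bounded in the Hilbert space. It is jointly measurable in $(y,\xi)$, so its Bochner integrals can be computed frequency by frequency. Fubini's theorem shows that it is centered.

*Step 3: upper bound on the remainder.* Let $\Delta=F-\bar F$ have total variation at most $\varepsilon$. For $s\in[0,1]$, put $H^s=\bar F+s\Delta$ and $U^s=U_{H^s}$. Let $V=U_F-U_{\bar F}$, so that $|V_r|\le\varepsilon$. At each frequency, $g(s)=\theta(H^s)=\int\Phi(U^s)\,dH^s$ satisfies

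$$g'(0)=\int\Phi(U^0)\,d\Delta+\sum_r\int\partial_r\Phi(U^0)V_r\,d\bar F=\int\phi(y;\bar F)\,dF(y),$$

$$g''(s)=2\sum_r\int\partial_r\Phi(U^s)V_r\,d\Delta+\sum_{r,l}\int\partial_r\partial_l\Phi(U^s)V_rV_l\,dH^s .$$

The image of $H^s$ under $U^s$ is a copula. Bound the first sum in $g''$ by (11) and the second by (10). Taylor's formula gives

$$\|\mathcal R\|_j\lesssim\varepsilon^22^{3j/2}w_j^{1/2}.$$

When $2^j>1/\varepsilon$, bound $g(1)$, $g(0)$ and $g'(0)$ separately instead:

$$\|\mathcal R\|_j\lesssim(2^{-j/2}+\varepsilon+\varepsilon2^{j/2})w_j^{1/2}\lesssim\varepsilon2^{j/2}w_j^{1/2}.$$

Summing over the shells,

$$\|\mathcal R\|^2\lesssim\varepsilon^2\sum_j2^j\min(1,\varepsilon2^j)^2w_j\asymp\Omega(\varepsilon)^2.$$

*Step 4: lower bounds.* Along the path of Appendix A, $\theta(F^t)=e^{it\xi_1}\widehat{C^0}$. By Proposition A.1 and Lemma B.2, there are $c,R_0>0$ with the following property. On a fraction at least $c/R$ of every sphere of radius $R\ge R_0$, both $|\widehat{C^0}|\ge1/4$ and $|\xi_1|\ge cR$.

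Without any moment assumption, Fatou's lemma now gives

$$\liminf_{t\downarrow0}\frac{\|\theta(F^t)-\theta(F^0)\|^2}{t^2}\ge\int\xi_1^2|\widehat{C^0}|^2\lambda\gtrsim\int_{|\xi|\ge R_0}|\xi|\,\lambda .$$

This proves (i).

If $M_1<\infty$, then since the path is affine, the formula for $g'(0)$ yields

$$\mathcal R(F^0,F^t)=(1-e^{it\xi_1}+it\xi_1e^{it\xi_1})\,\widehat{C^0}.$$

We have $|1-e^{ix}+ixe^{ix}|\asymp|x|\min(1,|x|)$. The frequencies $|\xi|\ge R_0$ therefore contribute to $\|\mathcal R\|^2$ at least a constant times their contribution to $\Omega(t)^2$.

The remaining part of $\Omega(t)^2$ is $O(t^4)$. Also $\|\mathcal R\|^2\gtrsim t^4\int_{|\xi|\le1}\xi_1^4|\widehat{C^0}|^2\lambda$, and this integral is positive by analyticity. Thus

$$\|\mathcal R(F^0,F^t)\|\gtrsim\Omega(t),\qquad0<t\le1/8. \tag{13}$$

Take $t=\varepsilon/2$ and use $\Omega(A\varepsilon)\le A^2\Omega(\varepsilon)$ for $A\ge1$. This gives the matching lower bound.

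Finally, $\Omega(\varepsilon)/\varepsilon\to0$ by dominated convergence. By monotone convergence, $\Omega(\varepsilon)^2/\varepsilon^4$ increases to $\int\langle\xi\rangle^3\lambda$ as $\varepsilon\downarrow0$. □

### C.5 Proof of Theorem 4.2

*Step 1: decomposition.* On each fold,

$$\Gamma(\widehat F)+\mathbb P^h\varphi(\cdot;\widehat F)-\Gamma(F)=(\mathbb P^h-F)\varphi(\cdot;\widehat F)-\big(0,\mathcal R(F,\widehat F)\big). \tag{14}$$

Let $g$ be Hilbert-valued, bounded by $\beta$, and determined by the other folds. Write $(\mathbb P^h-F)g$ as the local average of $g-\int g\,dF$. As in Lemma C.1, its numerator has conditional second moment $O(\beta^2a_n^2)$. Its denominator converges in probability to a positive constant. Hence

$$(\mathbb P^h-F)g=\beta\,O_p(a_n),\quad\text{uniformly in }g. \tag{15}$$

For independent standard normal multipliers $\zeta_i$, we have $\mathbb E^*\|\sum_i(\zeta_i-\bar\zeta)v_i\|^2\le\sum_i\|v_i\|^2$. The squared local weights in $\mathbb G_n^*$ sum to $O_p(1)$. A bootstrap process built from functions bounded by $\beta$ therefore has conditional second moment $\beta^2O_p(1)$. In particular, the critical value is $O_p(1)$.

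*Step 2: validity.* Let $Z_n=(\widehat\gamma-\gamma)/a_n$. By Theorem 4.1, the remainders in (14) are $O_p(\Omega(r_n))=o_p(a_n)$. Thus $Z_n=O_p(1)$, which gives consistency against fixed alternatives.

Now assume $H_0$. Let $\mathsf T_R$ multiply the association component by $e^{-|\xi|^2/R^2}$ and leave the marginal component unchanged. By (12) and dominated convergence,

$$\beta_R:=\sup_{y,F}\|(I-\mathsf T_R)\varphi(y;F)\|\to0\qquad(R\to\infty).$$

Step 1 and the definition of $\mathbb G$ give, uniformly in $R$,

$$\|(I-\mathsf T_R)Z_n\|\le\beta_RO_p(1)+o_p(1),$$

$$\mathbb E^*\|(I-\mathsf T_R)\mathbb G_n^*\|^2\le\beta_R^2O_p(1),\qquad\mathbb E\|(I-\mathsf T_R)\mathbb G\|^2\lesssim\beta_R^2 .$$

Up to an isometry, $\mathsf T_R\widehat\gamma$, $\mathsf T_R\mathbb G_n^*$ and $\mathsf T_R\mathbb G$ are the LTCC quantities for the kernel with spectral density $e^{-2|\xi|^2/R^2}\lambda$. This density has all moments. It has the same null sets as $\lambda$, so the kernel is characteristic.

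The other conditions of (LTCC) also hold. We have $r_n^2\le\Omega(r_n)=o(a_n)$ for large $n$. The marginal component of $\mathbb G$ is nondegenerate, because $k_F$ is characteristic and the target marginal is continuous.

Apply (LTCC) for each fixed $R$, then let $R\to\infty$ using the three displayed bounds. Both $\|Z_n\|$ and, conditionally in probability, $\|\mathbb G_n^*\|$ converge in law to $\|\mathbb G\|$. The distribution function of this limit is continuous and strictly increasing on $[0,\infty)$, so the rejection probability tends to $\alpha$.

*Step 3: failure.* In both populations, let $X$ be uniform and let $Y$ be independent of $X$, with the law $F^0$ of Appendix A. On every fold, use the deterministic first stage $F^0$ in population 1 and $F^{\min(r_n,1/8)}$ in population 2. The total variation errors are at most $2r_n$.

By (13)–(15), for some $c>0$,

$$\|\widehat\gamma\|/a_n\ge c\,\Omega(r_n)/a_n-O_p(1)\to\infty$$

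in probability. The critical value is $O_p(1)$, which proves (ii).

*Step 4: the threshold.* If $M_3<\infty$, then $\Omega(r)\asymp r^2$, so (i) applies whenever $r_n^2=o(a_n)$.

If $M_3=\infty$, then $\kappa(r)=\Omega(r)/r^2$ increases to infinity as $r\downarrow0$. Take bandwidths for which $a_n$ decreases, and set $r_n^2=a_n\,\kappa(a_n^{1/2})^{-1/2}$. Then $r_n^2=o(a_n)$, while

$$\Omega(r_n)/a_n\ge\kappa(a_n^{1/2})^{1/2}\to\infty.$$

Part (ii) applies. □
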